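# The Least Thrust–Yaw Coupling of Gradient Attitude Control Laws for Quadrotors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attitude control on $\mathcal S^2\times\mathcal S^1$ steers the thrust vector of a quadrotor independently of its heading error. We ask whether this decoupling is compatible with optimality. We consider static feedback, a constant reference, the angular velocity as input, and Lipschitz value functions. If the cost depends on the roll and pitch rates only through their Euclidean norm and penalizes heading errors, then no optimal law stabilizes the thrust direction along a heading-independent, locally Lipschitz vector field. Quadratic input penalties lead to gradient laws $\omega=-K\nabla V$. For every constant $K=K^\top>0$, we find all heading-dependent potentials whose laws are decoupled on $\mathcal{SO}(3)$. These laws attract at most one quarter of the attitudes to the reference. For $K=\operatorname{diag}(k,k,\kappa)$, we determine the least possible coupling for every odd, restoring yaw law and every tilt limit. For smooth yaw laws, this minimum is approached by smooth optimal laws that are almost globally stabilizing.

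## I. Introduction

In the standard quadrotor model, the attitude affects the position only through the thrust direction. Several attitude controllers therefore treat this direction separately from the heading [1]–[5]. In particular, Kooijman, Schoellig and Antunes [1] represent the attitude on $\mathcal S^2\times\mathcal S^1$ and obtain an almost globally convergent law under which a heading error has no effect on the thrust direction. They argue that the coupling in the classical rotation-matrix and quaternion laws is unnecessary. The comparison in [6] supports the benefit of removing it.

The classical laws have a useful structure of their own: they are gradient laws $\omega=-K\nabla V$ [7], [8]. The potential $V$ decreases for every positive definite gain $K$, and $-\nabla V$, applied as a torque, is a passive spring. Moreover, every optimal feedback for a quadratic input penalty has this form. Optimality is often sought for the stability margins it brings, see, e.g., [9].

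However, to our knowledge it has not been determined whether a suitable potential, or cost, can provide decoupling as well. In this paper we answer this question for the kinematic model of [1], with a constant reference and Lipschitz potentials. The law of [1] is not optimal for any heading-penalizing cost that is symmetric in the roll and pitch rates (Theorem 1). For any constant gain $K$, a $C^2$ potential whose law is decoupled and stabilizes the reference has a basin of at most one quarter of $\mathcal{SO}(3)$ (Theorem 2).

Our main result gives the exact amount of coupling that must be accepted (Theorem 3). For example, let $K=\operatorname{diag}(k,k,\kappa)$, and let $\bar\sigma$ be the yaw rate commanded at hover, averaged over heading errors in $[0,\pi]$. Then the worst-case effect of the heading on the velocity of the thrust direction is at least

$$\frac{2}{\sqrt3}\,\frac{k}{\kappa}\,|\bar\sigma| ,\tag{1}$$

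and the constant is sharp. The factor $k/\kappa$ is large when yawing is expensive, as it is for the "slow" quadrotors that motivate [1].

The closest earlier observation is that of Spitzer and Michael [6], who note that the potential-based law of Mueller [5] is coupled whenever its yaw weight is positive. The local mechanism is known in mechanics: follower torques are non-conservative [10], and loaded rotational springs have asymmetric stiffness [11]. Our contribution is to treat all potentials, to find the exceptions, and to solve the global extremal problem. We use the classical relation between heading change and solid angle [12] and McShane's extension formula [13]. The unconstrained distance in Lemma 1 is known in sub-Riemannian geometry [14]. The exceptional potentials in Theorem 2 are Brockett's sorting potentials [15], which are related to the Toda flow [16].

Section II formulates the problem. Section III treats exact decoupling, and Section IV determines the least coupling. Section V gives consequences for position and torque control. Section VI evaluates the bound, and Section VII concludes.

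## II. Problem formulation

Let $R=[r_1\ r_2\ r_3]\in\mathcal{SO}(3)$ be the attitude, $v=r_3\in\mathcal S^2$ the thrust direction, and $I$ the reference. With $S(a)b=a\times b$, the model is

$$\dot R=RS(\omega),\qquad \dot v=\omega_2r_1-\omega_1r_2 .$$

Let $W(s)$ and $Y(s)$ be the rotations by $s$ about $e_3$ and $e_2$. The attitudes $RW(s)$ form the *fiber* over $v$. The fiber over $e_3$ is the *hover circle*. For $v\ne-e_3$, write

$$R=W(\varphi)Y(\theta)W(\psi-\varphi),\qquad 0\le\theta<\pi .$$

Here $\theta$ is the tilt, and the heading $\psi\in\mathbb R/2\pi\mathbb Z$ is, up to sign, the parallel-transport error angle of [1]. We write $|\psi|\in[0,\pi]$ for its distance to $0$.

If $y=(\dot\theta,\dot\varphi\sin\theta)$ denotes the components of $\dot v$ in the orthonormal polar frame, then

$$\dot\theta=y_1,\qquad \dot\psi=\omega_3+(1-\cos\theta)\dot\varphi=\omega_3+\tan(\theta/2)\,y_2 .\tag{2}$$

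A motion with $\omega_3=0$ is called a *lift* of $v(t)$. Right multiplication by $W(s)$ maps lifts to lifts. By (2) and Stokes' theorem, the lift of a simple closed curve avoiding $-e_3$ changes $\psi$ by the signed area it encloses.

### A. Coupling

A feedback law $\omega(R)$ gives the thrust direction the velocity $u(R):=\omega_2(R)r_1-\omega_1(R)r_2$. For a tilt limit $\Theta\in(0,\pi]$, we define its *coupling* by

$$C_\Theta:=\sup_{s}\ \operatorname*{ess\,sup}_{\theta(R)<\Theta}\ \|u(RW(s))-u(R)\| .$$

The law is *decoupled* if $C_\pi=0$, as in [1]. For mass $m$ and thrust $T$, the quantity $TC_\Theta/m$ is the largest change in lateral jerk that the heading alone can cause.

### B. Optimal laws and gradient laws

Let $X_iV(R):=\frac{d}{dt}V(Re^{tS(e_i)})|_{t=0}$ and $\nabla V:=(X_1V,X_2V,X_3V)^\top$. We have $[X_1,X_2]=X_3$ and its cyclic permutations. Along any motion,

$$\dot V=\nabla V^\top\omega=G^\top\dot v+\omega_3X_3V,\qquad G:=(X_2V)r_1-(X_1V)r_2 .\tag{3}$$

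Consider steering $R$ to $I$ at minimum cost $\int L(R,\omega)\,dt$, where $L$ takes values in $[0,\infty]$. The value function $V$ is Lipschitz whenever $L$ is bounded for small $\omega$, because the model is fully actuated. By an *optimal law* we mean one that satisfies the dynamic programming condition

$$\omega(R)\in\arg\min_{\xi\in\mathbb R^3}\{L(R,\xi)+\nabla V(R)^\top\xi\}\quad\text{for a.e. }R,\tag{4}$$

with a finite minimum. The cost *penalizes heading* if $V$ is not constant on the hover circle.

For $L=q(R)+\frac12\omega^\top K^{-1}\omega$, with a constant $K=K^\top>0$, condition (4) gives the *gradient law*

$$\omega=-K\nabla V .\tag{5}$$

*Remark 1.* Conversely, let $V$ be smooth and take $q=\frac12\nabla V^\top K\nabla V$. Then $L+\dot V\ge0$, with equality under (5). Hence (5) is optimal from every attitude that it steers to $I$.

## III. Exact decoupling

In Section III-A we consider general costs that are symmetric in the roll and pitch rates. In Section III-B we drop this symmetry for quadratic input penalties.

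### A. Symmetric costs

Suppose that

$$L(R,\omega)=\ell\big(R,\ \omega_1^2+\omega_2^2,\ \omega_3\big).\tag{6}$$

This allows arbitrary state costs and state-dependent weights. It also includes minimum-time control with separate limits on the tilt rate and the yaw rate. The next result shows that even the direction of $u$ must depend on the heading.

**Theorem 1.** *Let $V$ be Lipschitz and let $\omega$ satisfy (4) for a cost (6). Let $f$ be a nowhere vanishing, locally Lipschitz vector field on a punctured neighborhood of $e_3$ in $\mathcal S^2$, for which $e_3$ is asymptotically stable (possibly in finite time). If $u(R)$ is a positive multiple of $f(v)$ for almost every $R$ over this neighborhood, then $V$ is constant on the hover circle.*

*Proof.* Rotating $(\omega_1,\omega_2)$ does not change $L$. Thus (3) and (4) imply that $G=-\lambda f(v)$ with $\lambda\ge0$, almost everywhere over the neighborhood. It follows that $V$ is nonincreasing along lifts of trajectories of $f$, and constant along lifts of trajectories of $f^\perp:=v\times f$. Indeed, the lifted flows are locally bi-Lipschitz, so these statements hold for almost every trajectory by Fubini's theorem, and for every trajectory by continuity. The fiber average $\bar V(v)$ of $V$ is therefore nonincreasing along $f$ and constant along $f^\perp$.

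Suppose that $V$ is not constant on the hover circle. Shrink the neighborhood so that $V$ is constant on none of its fibers. Choose a closed disc $B$ about $e_3$ whose $f$-trajectories stay in the neighborhood and tend to $e_3$. Then $\bar V\ge\bar V(e_3)$ on $B$.

This inequality is strict at every $x\in B\setminus\{e_3\}$. Otherwise $\bar V$ is constant on an $f$-segment starting at $x$, and hence on an open set $O$ swept out by $f^\perp$-trajectories through that segment. Over $O$, the function $V$ is nonincreasing along each lift of $f$ and has constant average, so it is constant along each lift. Thus $X_1V=X_2V=0$ over $O$, and $X_3V=[X_1,X_2]V=0$ in the sense of distributions. This makes $V$ constant on the fibers over $O$, a contradiction.

Now let $B'\subset B$ be any closed disc about $e_3$. Pick $x\in B'$ with

$$\bar V(e_3)<\bar V(x)<\min_{\partial B'}\bar V .$$

The $f^\perp$-trajectory from $x$ stays in a compact subset of $B'\setminus\{e_3\}$, which contains no equilibrium. By the Poincaré–Bendixson theorem, $B'$ contains a periodic orbit of $f^\perp$. This orbit encloses an area $A$ with $0<A\le\operatorname{area}(B')$.

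Lifting the orbit gives $V(RW(A))=V(R)$ for every $R$ over it. The oscillation of $V$ on such a fiber is therefore at most $A\operatorname{Lip}(V)$. Letting $B'$ shrink shows that $V$ is constant on the hover circle, a contradiction. ∎

The choice $f(v)=(I-vv^\top)e_3$ covers every law that moves the thrust direction along geodesics toward $e_3$, including those of [1] and [2].

### B. Arbitrary quadratic input penalties

Unequal roll and pitch weights allow exactly one family of exceptions.

**Theorem 2.** *Let $K=K^\top>0$, and let $V$ be Lipschitz and not a function of $v$ alone. The law (5) is decoupled if and only if $K_{13}=K_{23}=0$ and*

$$V(R)=\mathrm{const}+\sum_{i,j=1}^2K_{ij}\,r_i^\top Nr_j\tag{7}$$

*for a real symmetric matrix $N$.*

*Consequently, if any decoupled gradient law with a $C^2$ potential makes $I$ asymptotically stable, then its basin has normalized Haar measure at most $1/4$. This value is attained.*

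*Proof.* After rotating the coordinate axes about $e_3$, we may assume that $K_{12}=0$. We use

$$X_1(r_1,r_2,r_3)=(0,r_3,-r_2),\qquad X_2(r_1,r_2,r_3)=(-r_3,0,r_1).$$

If $K_{13}=K_{23}=0$, then (7) gives $u=2K_{11}K_{22}(I-vv^\top)Nv$, so the law is decoupled.

For the converse, say that a complex function $F$ has *weight* $j$ if $F(RW(s))=e^{-ijs}F(R)$. Expand $V=\sum_jV_j$ by weights, with $V_{-j}=\overline{V_j}$. The operators $D=X_1+iX_2$ and $\bar D=X_1-iX_2$ raise and lower the weight by one, and $[D,\bar D]=-2iX_3$. For $F\in H^1$ of weight $j$, integration by parts and density give

$$\|\bar DF\|_{L^2}^2=\|DF\|_{L^2}^2+2j\|F\|_{L^2}^2 .\tag{8}$$

In particular, $\bar D$ is injective on each positive weight.

Let $n=r_1+ir_2$, which has weight one. Decoupling implies that $\omega_1+i\omega_2=i\,n^\top u$ has weight one. Put

$$\alpha=\tfrac12(K_{11}+K_{22}),\quad \beta=\tfrac12(K_{11}-K_{22}),\quad\gamma=K_{13}+iK_{23},$$

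so that $\alpha>|\beta|$ and $-(\omega_1+i\omega_2)=\alpha DV+\beta\bar DV+\gamma X_3V$. Taking weight components of this identity and of its conjugate gives

$$\begin{aligned}
\alpha DV_{j-1}+\beta\bar DV_{j+1}&=ij\gamma V_j&&(j\neq1),\\
\beta DV_{j-1}+\alpha\bar DV_{j+1}&=ij\bar\gamma V_j&&(j\neq-1).
\end{aligned}\tag{9}$$

For $j=0$ we obtain $\bar DV_1=0$, and hence $V_1=0$. For $j\ge2$ we obtain

$$(\alpha^2-\beta^2)DV_{j-1}=ij(\alpha\gamma-\beta\bar\gamma)V_j .$$

If $\gamma\ne0$, induction yields $V_j=0$ for all $j\ge1$. Then $V$ depends on $v$ alone, which is excluded. Thus $\gamma=0$, and (8) and (9) give

$$V_j=0\ \ (j\ge3),\qquad DV_2=0,\qquad \beta DV_0+\alpha\bar DV_2=0 .$$

Since $V_2\ne0$, we have $\beta\ne0$.

The Laplacian $\sum_iX_i^2=\bar DD-iX_3+X_3^2$ acts on $V_2$ as multiplication by $-6$. By the Peter–Weyl theorem, the weight-two part of this eigenspace has complex dimension five. It consists of the functions $n^\top Mn$ with $M$ complex, symmetric and traceless. Write $V_2=n^\top Mn$.

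From $\bar Dn=2iv$ and $Dv=in$ we get $\bar DV_2=2D(v^\top Mv)$. Hence $D(\beta V_0+2\alpha v^\top Mv)=0$, and (8) with $j=0$ shows that $\beta V_0+2\alpha v^\top Mv$ is constant. As $V_0$ is real and $M$ is traceless, $M$ is real. Substituting $v^\top Mv=-r_1^\top Mr_1-r_2^\top Mr_2$ into $V=V_0+2\operatorname{Re}V_2$ gives (7) with $N=2M/\beta$.

It remains to bound the basin. If $V$ depends on $v$ alone and $I$ is an equilibrium, then the whole hover circle consists of equilibria, so $I$ is not asymptotically stable. In case (7), the closed loop commutes with right multiplication by the four diagonal rotation matrices. Their basins are disjoint and have equal measure.

For attainment, take $K=\operatorname{diag}(2,1,1)$ and $N=\operatorname{diag}(1,2,3)$. Then $V=\operatorname{tr}(\operatorname{diag}(2,1,0)R^\top NR)$ is a Morse function whose only local minima are these four matrices [15]. Their basins cover almost all of $\mathcal{SO}(3)$. ∎

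## IV. The least coupling

In this section $K=\operatorname{diag}(k,k,\kappa)$, so that $u=-kG$. In Section IV-A we compute how far the thrust direction must travel to change the heading without yawing. In Section IV-B we show that this distance determines the least coupling.

### A. Changing the heading with $\omega_3=0$

For $0<\delta\le\pi$, define

$$d_\Theta(\delta):=\inf_{0<\vartheta<\Theta}\Big[\delta\cot\frac\vartheta2+2\pi\tan\frac\vartheta4\Big].\tag{10}$$

The derivative of the bracket has the sign of $A(\vartheta)-\delta$, where $A(\vartheta):=2\pi(1-\cos\frac\vartheta2)$. Therefore

$$d_\Theta(\delta)=\begin{cases}\sqrt{\delta(4\pi-\delta)}&\text{if }\delta\le A(\Theta),\\[2pt] \delta\cot\frac\Theta2+2\pi\tan\frac\Theta4&\text{otherwise.}\end{cases}$$

This function increases with $\delta$, and it is the same for all $\Theta\ge2\pi/3$.

A *reduced path* is a solution $(\theta,\psi)$ of $\dot\theta=y_1$, $\dot\psi=\tan(\theta/2)y_2$ with integrable $y$ and $0\le\theta<\pi$. Its length is $\int\|y\|\,dt$.

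**Lemma 1.** *Let $|\psi_2-\psi_1|=\delta>0$. Every reduced path from $(0,\psi_1)$ to $(0,\psi_2)$ with $\theta\le\Theta$ has length at least $d_\Theta(\delta)$. There are lifts from $W(\psi_1)$ to $W(\psi_2)$ with $\theta<\Theta$ whose length $\int\|\dot v\|\,dt$ is arbitrarily close to $d_\Theta(\delta)$.*

*Proof.* Let $\vartheta>0$ be the largest tilt on the path, and let $p=\cot(\vartheta/2)$. By the Cauchy–Schwarz inequality,

$$\|y\|\ge\sqrt{1-p^2\tan^2(\theta/2)}\;|\dot\theta|+p|\dot\psi| .$$

The tilt rises to $\vartheta$ and returns to $0$. The substitution $p\tan(\theta/2)=\sin x$ gives

$$\int_0^\vartheta\sqrt{1-p^2\tan^2(\theta/2)}\,d\theta=\pi\big(\sqrt{1+p^2}-p\big)=\pi\tan\frac\vartheta4 .$$

So the length is at least the bracket in (10).

Conversely, choose $\vartheta<\Theta$ with $A(\vartheta)\le\delta$. A circle through $e_3$ of angular diameter $\vartheta$ has length $2\pi\sin(\vartheta/2)$ and encloses the area $A(\vartheta)$. Follow half of this circle. Then follow the parallel $\theta=\vartheta$ until the heading has changed by a further $\delta-A(\vartheta)$. Return to $e_3$ along a rotated copy of the other half.

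With the appropriate orientation, the lift of this curve ends at $W(\psi_2)$. Its length is

$$2\pi\sin\frac\vartheta2+\big(\delta-A(\vartheta)\big)\cot\frac\vartheta2=\delta\cot\frac\vartheta2+2\pi\tan\frac\vartheta4 .$$

The infimum in (10) is approached by such values of $\vartheta$. ∎

### B. The lower bound and a matching control law

A *yaw law* is a bounded, measurable, odd, $2\pi$-periodic function $\sigma$ that is positive on $(0,\pi)$. A potential *realizes* $\sigma$ if

$$V(W(\psi))-V(I)=h(\psi):=\frac1\kappa\int_0^\psi\sigma(s)\,ds .$$

This means that (5) commands $\omega_3=-\sigma(\psi)$ at hover. Nothing is prescribed away from the hover circle. Define

$$C^*_\Theta(\sigma):=\frac{2k}{\kappa}\ \sup_{0\le\psi_1<\psi_2\le\pi}\ \frac{\int_{\psi_1}^{\psi_2}\sigma(s)\,ds}{d_\Theta(\psi_2-\psi_1)} .\tag{11}$$

**Theorem 3.** *Let $K=\operatorname{diag}(k,k,\kappa)>0$, let $\Theta\in(0,\pi]$, and let $\sigma$ be a yaw law.*

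*(i) The minimum of $C_\Theta$ over all gradient laws with Lipschitz potentials realizing $\sigma$ equals $C_\Theta^*(\sigma)$.*

*(ii) Suppose that $\sigma$ is smooth. Let $U(\theta)$ be smooth as a function on $\mathcal S^2$, with $U'>0$ on $(0,\pi)$. For every $\varepsilon>0$, there is a smooth potential realizing $\sigma$ whose law has $C_\Theta\le C^*_\Theta(\sigma)+\varepsilon$. At zero heading error, this law moves $v$ along geodesics with $\dot\theta=-kU'(\theta)$. It makes $I$ asymptotically stable and steers every attitude other than the rotations by $\pi$ to $I$.*

By Remark 1, the laws in (ii) are optimal. They need no high tilt gain, since $U$ is arbitrary.

*Proof.* Put $c=C_\Theta^*(\sigma)/(2k)$ and $\Lambda=\operatorname{Lip}(h)$.

*Step 1: the lower bound.* Let $V$ realize $\sigma$, and fix $0\le\psi_1<\psi_2\le\pi$. Define

$$F(R):=V(RW(s))-V(R),\qquad s:=-\psi_1-\psi_2 .$$

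The derivative of $F$ along a lift is $(G(RW(s))-G(R))^\top\dot v$. Hence $\|(X_1F,X_2F)\|\le C_\Theta/k$ almost everywhere on $\{\theta<\Theta\}$.

Smoothing $F$ by small left translations preserves this bound on compact subsets, because left translations commute with the $X_i$. Passing to the limit, the change of $F$ along every lift in $\{\theta<\Theta\}$ is at most $C_\Theta/k$ times its length.

Since $h$ is even,

$$F(W(\psi_1))=h(\psi_2)-h(\psi_1)=-F(W(\psi_2)).$$

Lemma 1 now gives

$$2\,|h(\psi_2)-h(\psi_1)|\le \frac{C_\Theta}{k}\,d_\Theta(\psi_2-\psi_1).\tag{12}$$

Thus $C_\Theta\ge C_\Theta^*(\sigma)$.

*Step 2: a Lipschitz minimizer.* Let $\Theta'=\Theta$ if $\Theta<\pi$, and $\Theta'=0.9\pi$ otherwise. In both cases $d_{\Theta'}=d_\Theta$. For $0\le\theta\le\Theta'$, define

$$P(\theta,\psi):=\inf\{h(\psi_0)+c\cdot\text{length}\}.$$

The infimum is over all $\psi_0$ and all reduced paths from $(0,\psi_0)$ to $(\theta,\psi)$ with tilt at most $\Theta'$. This function has three properties.

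(a) $P(0,\psi)=h(\psi)$. Indeed, $h$ is even and $d_\Theta$ is increasing, so (11) gives $h(\psi)-h(\psi_0)\le c\,d_\Theta(|\psi-\psi_0|)$ for $\psi_0\ne\psi$. By Lemma 1, no path improves on the constant one.

(b) $P$ is Lipschitz, and almost everywhere

$$|\partial_\psi P|\le\Lambda,\qquad(\partial_\theta P)^2+\tan^2(\theta/2)\,(\partial_\psi P)^2\le c^2 .$$

The first bound follows by translating paths in $\psi$. The Lipschitz bound in $\theta$ and the second bound follow by appending short paths with constant $y$.

(c) $P(\theta,\cdot)$ is even and nondecreasing in $|\psi|$. Evenness follows by reflection. For $0\le\psi_1<\psi_2\le\pi$, take a path ending at $(\theta,\psi_2)$ and replace $\psi(t)$ by $\min\{|\psi(t)|,\psi_1\}$. The new path ends at $(\theta,\psi_1)$, and neither its length nor its initial value of $h$ is larger.

Properties (a)–(c) also hold for

$$P_0:=\min\big\{P,\ \max\{h(\pi)-c\theta,\ h(\pi)/2\}\big\}.$$

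If $\Theta=\pi$, then $c\ge h(\pi)/(\sqrt3\pi)$. Since $P\ge c\theta$, we then have $P_0=h(\pi)/2$ for $\theta\ge\sqrt3\pi/2$. Note that $\sqrt3\pi/2<\Theta'$.

Extend $P_0$ to a Lipschitz function on $\mathcal{SO}(3)$, using this constant if $\Theta=\pi$. By (2), for a function of $(\theta,\psi)$ the polar components of $G$ are

$$\big(\partial_\theta V,\ \tan(\theta/2)\,\partial_\psi V\big).\tag{13}$$

For $V=P_0$, property (b) gives $\|u\|\le kc$ almost everywhere on $\{\theta<\Theta\}$. Hence $C_\Theta\le2kc$, which proves (i).

*Step 3: smoothing.* Return to $P_0$ on $0\le\theta\le\Theta'$, and extend it constantly in $\theta$ outside this interval. Let

$$P_1(\theta,\psi)=\iint P_0(\theta-t,\psi-s)\,\rho_1(t)\rho_2(s)\,dt\,ds ,$$

where $\rho_1$ and $\rho_2$ are smooth probability densities. We take $\rho_1$ supported in $[\eta,2\eta]$ for a small $\eta>0$, and $\rho_2$ even and nonincreasing in $|s|$ on the circle.

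Property (c) is preserved. Indeed, for an even Lipschitz function $H$ that is nondecreasing on $[0,\pi]$, and for $\psi\in[0,\pi]$,

$$(H*\rho_2)'(\psi)=\int_0^\pi H'(s)\,[\rho_2(\psi-s)-\rho_2(\psi+s)]\,ds\ge0 .$$

The function $\tan(\theta/2)$ is Lipschitz on $[0,\Theta']$. By (b), the vector (13) for $P_1$ therefore has norm at most $c+O(\eta)$ there, uniformly in $\rho_2$.

For $\theta\le\eta$ we have $P_1=h*\rho_2$. Take a smooth $\chi_0(\theta)\in[0,1]$ that equals $1$ for $\theta\le\eta/2$ and $0$ for $\theta\ge\eta$. Set

$$P_2:=P_1+\chi_0(\theta)\,(h-h*\rho_2)(\psi).$$

Then $P_2$ satisfies (c) and equals $h$ for $\theta\le\eta/2$. Since $h$ is smooth, the correction tends to zero in $C^1$ as $\rho_2$ concentrates. Choosing first $\eta$ and then $\rho_2$, we make the norm of (13) for $P_2$ at most $c+\varepsilon/(4k)$ on $[0,\Theta']$. If $\Theta=\pi$, we also take $\eta$ small enough that $P_2$ is constant for $\theta\ge\Theta'$.

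Take a smooth $\chi(\theta)\in[0,1]$ that equals $1$ on $[0,\Theta']$ and vanishes on a neighborhood of some interval $[\theta_2,\pi]$, where $\theta_2<\pi$. Take a smooth $b(\theta)\ge0$ that is positive exactly on $(\eta/4,\theta_2)$. Define

$$V:=U(\theta)+\chi(\theta)\,[P_2(\theta,\psi)-P_2(\theta,0)]+b(\theta)(1-\cos\psi).$$

Near $\theta=0$ this equals $U+h$, and near $\theta=\pi$ it equals $U$. Thus $V$ is smooth on $\mathcal{SO}(3)$ and realizes $\sigma$.

Terms that depend on $\theta$ alone do not contribute to the coupling. Scaling $b$ down therefore gives $C_\Theta\le2kc+\varepsilon$. Moreover, $V(\theta,0)=U(\theta)$ and $\partial_\psi V(\theta,0)=0$, which gives the stated motion at zero heading error.

*Step 4: convergence.* By (2) and (13), the closed loop satisfies

$$\dot\theta=-k\,\partial_\theta V,\qquad\dot\psi=-\big(\kappa+k\tan^2(\theta/2)\big)\,\partial_\psi V .$$

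By (c), $|\psi|$ is nonincreasing. Also, $\dot\theta=-kU'<0$ on $[\theta_2,\pi)$. Hence a trajectory starting in $\Omega:=\{\theta<\pi,\ |\psi|<\pi\}$ stays in a compact subset of $\Omega$.

The only critical point of $V$ in $\Omega$ is $I$:

- For $\theta\in(\eta/4,\theta_2)$, the equation $\partial_\psi V=0$ forces $\psi=0$, where $\partial_\theta V=U'>0$.
- For the other $\theta\in(0,\pi)$, we have $\partial_\theta V=U'>0$ for every $\psi$.
- For $\theta=0$, the equation $h'(\psi)=0$ forces $\psi=0$.

LaSalle's principle gives convergence to $I$, which is stable because it is a strict minimum of $V$. Finally, $1+\operatorname{tr}R=(1+\cos\theta)(1+\cos\psi)$, so the complement of $\Omega$ is the set of rotations by $\pi$. ∎

*Remark 2.* For $\psi_1=0$ and $\psi_2=\pi$, Step 1 does not need $h$ to be even or monotone. Every Lipschitz potential therefore satisfies

$$C_\Theta\ \ge\ \frac{2k\,|V(W(\pi))-V(I)|}{d_\Theta(\pi)} .\tag{14}$$

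For $\Theta\ge2\pi/3$ we have $d_\Theta(\pi)=\sqrt3\pi$, and (14) becomes (1). Equality is attained when $\sigma$ is constant on $(0,\pi)$, by Theorem 3(i), because $\delta/d_\Theta(\delta)$ is increasing.

## V. Position control and torque control

### A. Optimizing the overall model

The lower bound does not depend on a cascade architecture. Let $x$ collect position, velocity and time. Consider a running cost $q(x,R,T)+\frac12\omega^\top K^{-1}\omega$, with $K=\operatorname{diag}(k,k,\kappa)$ and a locally Lipschitz value function $V(x,R)$.

Since $\omega$ does not enter $\dot x$, dynamic programming again gives $\omega=-K\nabla_RV$. Thus (14) holds for almost every $x$, with $V(x,\cdot)$ in place of $V$. Wherever a reversed heading increases the optimal cost, the optimal controller has at least a proportional amount of coupling.

### B. Passive torque laws

Consider a torque law $\tau=\tau_0(R)-K_d\omega$, with $\tau_0$ continuous and a constant $K_d\ge0$. Call it *passive* if the work $\int\tau^\top\omega\,dt$ is bounded above over all motions starting at $I$. Define its coupling as in Section II-A, with $\tau_0$ in place of $\omega$. It measures the effect of the heading on the tilt torque in the world frame.

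**Corollary 1.** *A passive law of this form that is decoupled has $e_3^\top\tau_0\equiv0$. If $\sigma$ is a smooth yaw law, the infimum of $C_\Theta$ over passive laws with $e_3^\top\tau_0(W(\psi))=-\sigma(\psi)$ is given by (11) with $k=\kappa=1$. This holds for every $K_d$.*

*Proof.* Suppose that $\tau_0$ does nonzero work around a closed curve through $I$, and orient the curve so that this work is positive. The damping loss per cycle tends to zero as the curve is traversed more slowly. Repeating a slow cycle thus extracts unbounded energy.

Passivity therefore implies $\tau_0=-\nabla V$ for some $V\in C^1$. Conversely, every such law is passive. Now apply Theorems 2 and 3 with $K=I$, noting that (7) then depends on $v$ alone. ∎

## VI. Numerical comparison

We first compare (11) with the classical weighted-trace potential

$$V=\tfrac1{2\kappa}(2-R_{11}-R_{22})+\mu(1-R_{33}),\qquad\mu>0,$$

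which realizes $\sigma=\sin$. We have $R_{11}+R_{22}=(1+\cos\theta)\cos\psi$, so the heading-dependent part of (13) is $\frac{\sin\theta}{2\kappa}(\cos\psi,\sin\psi)$. The coupling is thus $(k/\kappa)\sin(\min\{\Theta,\pi/2\})$, whatever the tilt weight $\mu$.

The least coupling for the same yaw law is $(k/\kappa)\max_\delta 4\sin(\delta/2)/d_\Theta(\delta)$. The table gives both values, rounded, in units of $k/\kappa$.

| Tilt limit $\Theta$ | $30^\circ$ | $60^\circ$ | $90^\circ$ | $\ge120^\circ$ |
|---|---|---|---|---|
| Least coupling | 0.426 | 0.654 | 0.745 | 0.757 |
| Weighted trace | 0.500 | 0.866 | 1 | 1 |

At these tilt limits, no redesign of the potential that keeps the yaw law can remove more than about a quarter of the classical coupling.

Next, consider the yaw law simulated in [1], namely $\sigma(\psi)=4\sin\psi$ on $[0,\pi/2]$ and $\sigma(\psi)=4$ on $[\pi/2,\pi)$, in rad/s. Take $k=\kappa$ and tilt errors below $90^\circ$. By (14), every gradient law realizing this yaw law has

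$$C_{\pi/2}\ge\frac{8(1+\pi/2)}{(2\sqrt2-1)\pi}>3.5\ \text{rad/s}.$$

Evaluating (11) gives a minimum of about $3.7$ rad/s. For comparison, the thrust feedback simulated in [1] never commands a tilt rate above $2.5$ rad/s.

## VII. Conclusion

For kinematic attitude regulation, the decoupling obtained on $\mathcal S^2\times\mathcal S^1$ cannot be combined with optimality for heading-penalizing costs that are symmetric in the roll and pitch rates and have Lipschitz value functions. Nor can it be obtained by an almost globally stabilizing gradient law with a constant gain and a $C^2$ potential. For $K=\operatorname{diag}(k,k,\kappa)$, formula (11) gives the least coupling of a gradient law with a prescribed yaw law. The same formula applies to passive torque laws with viscous damping. The least coupling for unequal roll and pitch gains, and for optimal control with torque inputs, remains to be determined.
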